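# Hyperplane sweeping and scalable bearing-only formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which periodically moving formations in $\mathbb R^d$ $(d\ge2)$ can be stabilized from bearings with an error bound that does not depend on the network. A memoryless protocol is called *scalable* if small initial position errors stay within one fixed bound in every network built from the edges of the formation, of any size and under any switching. For single integrators on a directed graph with a leader, a scalable stabilizing protocol exists if and only if the formation is *swept*: there are $d$ independent hyperplanes such that, for each of them, the edges whose desired bearing meets it contain a spanning tree directed to the leader. Sweeping is also the exact condition for continuous action–reaction protocols on undirected graphs and, on directed trees, for strictly string stable controllers with arbitrary memory. It is strictly stronger than bearing persistence of excitation. When the desired bearings persistently cross the hyperplanes along active spanning trees, the signs of the $d$ coordinates of each bearing suffice. The resulting laws confine the errors to an initial box and converge globally on switching directed graphs, for single and double integrators, under gain conditions that involve the out-degree but not the number of agents.

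## 1 Introduction

A camera gives an agent the direction of a neighbor but not its distance. For static targets, what a group can achieve with this information is described by bearing rigidity (Zhao & Zelazo 2016), which requires many edges and leaves the scale undetermined. Directed sensing is harder. The bearing Laplacian can then have unstable modes (Sun et al. 2023), and convergence results mostly concern acyclic graphs (see Shi & Zelazo 2025).

Tang et al. (2021, 2022) showed that motion can take the place of rigidity. If the desired formation is *Bearing Persistently Exciting* (BPE), a projection law locally stabilizes its shape and scale on acyclic or undirected graphs, and a spanning tree can be enough. Bouazza et al. (2026) added a dynamic gain that prescribes the convergence rate on acyclic graphs.

These results lower the graph requirement to that of consensus on relative positions. Consensus has a second property that makes it usable in large groups: the errors stay in their initial convex hull, whatever the number of agents and however the edges switch (Moreau 2004, Lin et al. 2007). Size-independent bounds of this kind are the subject of string stability and scalability (Swaroop & Hedrick 1996, Besselink & Knorn 2018, Tegling et al. 2023). The bearing-only guarantees are not of this kind. In Tang et al. (2022), the error that all $n$ agents may safely have at once shrinks like $n^{-1/2}$, and the stated damping condition grows like $n^2$.

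This paper asks how much motion is needed to recover the second property too. Persistence of excitation is not enough, and the exact condition is that the desired bearings reach $d$ common hyperplanes. The main results are the following.

- For periodic formations with a leader, this *sweeping* condition is necessary and sufficient for the existence of a scalable stabilizing protocol (Theorem 1). Necessity covers all bounded, periodic, memoryless edge rules, including discontinuous ones. On undirected graphs the same holds for continuous action–reaction rules.
- On periodic directed trees, sweeping is also necessary and sufficient for strict string stability in some norm, among tracking controllers with arbitrary memory (Theorem 2).
- If the hyperplanes are persistently crossed, $d$ bits per edge give global convergence on switching directed graphs, cycles included, with no growth of the error box (Theorems 3 and 4). Periodicity is not needed here. The convergence rate, unlike the error bound, depends on $n$.

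For example, a rigid planar oscillation is BPE at every positive amplitude, whereas scalable control requires a swing at least equal to an explicit angle (Proposition 1). The projection law is not scalable as soon as one desired bearing moves (Corollary 1).

Several ingredients have precedents. Invariant boxes were used for agreement by Meng et al. (2015), and binary feedback for formations by Jafarian & De Persis (2015). Both use the sign of the *error*, which a bearing does not provide. Our sign law is an $\ell^1$ analogue of the law $g_{ij}-g_{ij}^*$ (see Zhao et al. 2019), and the desired motion plays the role of the known input in identification with binary sensors (Wang et al. 2003). The necessity proof combines the range ambiguity of bearings (Nardone & Aidala 1981) with a construction in the spirit of converse Lyapunov theorems for switched systems (Molchanov & Pyatnitskiy 1989). We know of no earlier characterization of scalable bearing-only control.

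Section 2 fixes the model. Section 3 introduces sweeping and proves the characterizations. Sections 4 and 5 treat the sign laws for single and double integrators. Section 6 gives an example and Section 7 concludes. Two convergence lemmas are in the Appendix.

## 2 Preliminaries

We write $\mathbb S^{d-1}$ for the Euclidean unit sphere, $\pi_y=I_d-yy^\top$ for $y\in\mathbb S^{d-1}$, and $f^\pm=\max\{\pm f,0\}$. All hyperplanes pass through the origin. Given a basis $\nu_1,\dots,\nu_d$ with dual basis $b_1,\dots,b_d$, set $y^\ell=\nu_\ell^\top y$, so that $y=\sum_\ell y^\ell b_\ell$. A *box* is a product of compact intervals in these coordinates.

The contingent cone $\mathcal T_S(x)$ consists of the limits of $(x_q-x)/s_q$ with $x_q\in S$ and $s_q\downarrow0$. A set-valued map is *regular* if it is bounded and upper semicontinuous, with nonempty compact convex values. We use the following result.

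**Weak invariance theorem** (Clarke et al. 1998, Theorem 4.2.10). *Let $\Phi$ be regular and $S$ closed. If $\Phi(x)$ meets the convex hull of $\mathcal T_S(x)$ for every $x\in S$, then from every point of $S$ there is a solution of $\dot x\in\Phi(x)$ that stays in $S$ for all $t\ge0$.*

### 2.1 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n\ge2$ vertices. An edge $(i,j)$ means that $i$ senses $j$, and $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. A graph on $\mathcal V$ is *rooted* if some vertex can be reached from every vertex. A *leader* is a vertex with no neighbors, so a rooted graph with a leader has the leader as its root. An undirected graph is one with a symmetric edge set. It is rooted exactly when it is connected.

### 2.2 Formation control

The agents share a frame orientation and a clock. Agent $i$ has position $p_i\in\mathbb R^d$, a $C^1$ desired position $p_i^*(t)$ with velocity $v_i^*$, and error $\tilde p_i=p_i-p_i^*$. For $(i,j)\in\mathcal E$ define
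$$
r_{ij}=p_j^*-p_i^*\ne0,\qquad p_{ij}=p_j-p_i=r_{ij}+\tilde p_j-\tilde p_i,
$$
with bearings $g_{ij}^*=r_{ij}/\|r_{ij}\|$ and $g_{ij}=p_{ij}/\|p_{ij}\|$. Edges are also indexed by a single letter $k$. The desired shape and scale are attained when $\operatorname{diam}\tilde p=\max_{i,j}\|\tilde p_i-\tilde p_j\|$ vanishes.

Until the end of Section 3, the agents obey $\dot p_i=v_i$ and the formation is *periodic*, meaning that every $r_k$ has period $T$. Let $r_{\min}=\min_{k,t}\|r_k(t)\|$.

**Definition 1.** A *protocol* assigns to each edge $k$ a regular map $F_k(t,g)$ from $\mathbb R\times\mathbb S^{d-1}$ to $\mathbb R^d$, with period $T$ in $t$. With measurable weights $a_{ij}(t)\in[0,1]$, the closed loop is
$$
\dot{\tilde p}_i=v_i-v_i^*\in\sum_{j\in\mathcal N_i}a_{ij}(t)F_{ij}(t,g_{ij}).\tag{1}
$$
The protocol is *continuous* if every $F_k$ is single-valued and continuous. On an undirected graph it is *reciprocal* if $F_{ji}(t,-g)=-F_{ij}(t,g)$.

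Solutions are absolutely continuous and are considered as long as the active edges have nonzero length. A bounded discontinuous rule is included through the convex hull of its limit values. Each rule may be designed with full knowledge of the desired formation. The projection law of Tang et al. (2022) is the continuous reciprocal protocol
$$
F_k(t,g)=-k_p\pi_g r_k(t),\qquad k_p>0.\tag{2}
$$

**Definition 2.** A protocol is *stabilizing* if, on $\mathcal G$ with $a_{ij}\equiv1$, for every $\epsilon>0$ there is $\eta>0$ such that all solutions with $\operatorname{diam}\tilde p(0)\le\eta$ satisfy $\operatorname{diam}\tilde p(t)\le\epsilon$ and $\operatorname{diam}\tilde p(t)\to0$.

**Definition 3.** A *network built from the formation* is a finite group of agents with desired trajectories and a sensing graph, each of whose edges has the desired relative position $r_k$ and the rule $F_k$ of some edge $k$ of $\mathcal G$. The protocol is *scalable* if there are $\delta>0$ and $M<\infty$ such that, in every such network and for all weights, every solution satisfies
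$$
\max_i\|\tilde p_i(0)\|\le\delta\quad\Longrightarrow\quad\max_i\|\tilde p_i(t)\|\le M\ \text{ for all }t\ge0.
$$

Agents are points, and non-neighbors do not interact. No relation between $\delta$ and $M$ is required. Consensus on relative positions has this property with $M=\delta$.

## 3 Bearing sweeping in $\mathbb R^d$

### 3.1 Swept formations

For $\nu\ne0$, let $\mathcal G_\nu$ be the graph on $\mathcal V$ formed by the edges $k$ such that $\nu^\top r_k(t)=0$ for some $t$.

**Definition 4.** A periodic formation is *swept* if there is a basis $\nu_1,\dots,\nu_d$ such that every $\mathcal G_{\nu_\ell}$ is rooted.

Different hyperplanes may be served by different spanning trees, and static edges are allowed.

For a periodic formation, the BPE condition of Tang et al. (2022) says that the bearing Laplacian of the underlying undirected graph, averaged over a period, has only translations in its kernel. Equivalently, if $x_j-x_i$ is parallel to $r_{ij}(t)$ for all edges and all $t$, then $x_1=\dots=x_n$.

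**Lemma 1.** *A swept formation is BPE.*

*Proof.* For such $x$ we have $\nu_\ell^\top(x_j-x_i)=0$ on every edge of $\mathcal G_{\nu_\ell}$. Hence $x_i^\ell$ is independent of $i$, for each $\ell$. ∎

The converse fails, already for the rotating formations that Tang et al. call relaxed bearing rigid.

**Proposition 1.** *Consider a periodic formation on a rooted graph with $r_k(t)=s(t)R(t)\bar r_k$, where $s(t)>0$ and $R(t)\in SO(d)$.*

1. *Let $d=2$, and let the rotation angle $\vartheta(t)$ be periodic with swing $\Theta=\max\vartheta-\min\vartheta$. Let $\beta<\pi$ be the least length of a closed arc of $\mathbb R/\pi\mathbb Z$ such that the edges whose $\bar r_k$ has its direction in the arc form a rooted graph. The formation is BPE whenever $\Theta>0$. It is swept if $\Theta>\beta$, and not swept if $\Theta<\beta$.*
2. *Let $d=3$, and let $R(t)$ be a uniform rotation about a fixed axis, with nonzero speed. The formation is swept if and only if the edges not parallel to the axis form a rooted graph.*

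*Proof of Item 1.* If $\Theta>0$, no bearing is constant, which gives BPE. Edge $k$ meets the line of direction $\vartheta_0$ exactly when the direction of $\bar r_k$ lies in $\vartheta_0-[\min\vartheta,\max\vartheta]$ modulo $\pi$. If $\Theta<\beta$, no $\vartheta_0$ gives a rooted graph. If $\Theta>\beta$, an open interval of values does, and we choose two distinct lines.

*Proof of Item 2.* Let the axis be $e_3$. Every basis contains a vector $\nu$ with $\nu^\top e_3\ne0$, and $\mathcal G_\nu$ has no axial edge. This proves necessity. Conversely, for small $\epsilon>0$, every non-axial edge crosses the three planes with normals $e_1$, $e_2$ and $e_1+\epsilon e_3$. ∎

### 3.2 Scalable protocols

The necessity proof starts by extracting, from an arbitrary scalable protocol, a function whose sublevel sets the errors cannot leave.

An *experiment* is a solution of (1) on an interval $[0,qT]$, with $q\ge0$ an integer, in a network built from the formation whose underlying graph is a tree. Its weights are piecewise constant with values in $\{0,1\}$, and at most one edge is active at a time. It *produces $x$ from radius $c$* if all initial errors have norm at most $c$ and some agent ends with error $x$. Define
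$$
W(x)=\inf\{c:\ \text{some experiment produces }x\text{ from radius }c\}.
$$

**Lemma 2.** *Suppose that the protocol is scalable.*

1. *$W$ is 1-Lipschitz, $W(0)=0$, and $W(x)\ge\delta$ whenever $\|x\|>M$.*
2. *Let $K=\{W\le c\}$ and $x,y\in K$. For every edge $k$ and time $t$ with $p=r_k(t)+y-x\ne0$,*
$$
F_k(t,p/\|p\|)\cap\mathcal T_K(x)\ne\emptyset.
$$

*Proof of Item 1.* A single idle agent gives $0\le W(x)\le\|x\|$. Adding the same vector $y$ to all errors does not change the bearings, so $W(x+y)\le W(x)+\|y\|$. The last assertion follows from Definition 3.

*Proof of Item 2.* Let $z$ be a solution, on a short interval $[t,t+s_0]$, for one agent that starts with error $x$ and applies $F_k$ to a neighbor with constant error $y$. It exists because $F_k$ is regular and $p\ne0$.

Fix $c'>c$ and $s\in(0,s_0]$. Take two experiments on disjoint groups that produce, from radius $c'$, the error $x$ at an agent $i$ and the error $y$ at an agent $j$. Run them one after the other. This is possible because the dynamics are periodic and idle agents keep their errors.

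Now join $i$ to $j$ by a copy of edge $k$, adding a common function of time to the desired trajectories of the second group so that $p_j^*-p_i^*=r_k$. The network is still a tree. Activate the new edge on $[t+q'T,t+s+q'T]$, for a large integer $q'$, and then wait until a multiple of $T$. This produces $z(t+s)$ from radius $c'$. Hence $z(t+s)\in K$.

The quotients $(z(t+s)-x)/s$ are bounded. Any cluster point as $s\downarrow0$ lies in $\mathcal T_K(x)$. It also lies in $F_k(t,p/\|p\|)$, by upper semicontinuity and convexity. ∎

The hyperplanes will be tangent to level sets of $W$. The next lemma supplies enough of them. It also shows that, away from such a hyperplane, a neighbor slightly outside a sublevel set has the same bearing as a fictitious neighbor inside it.

**Lemma 3.** *Let $W:\mathbb R^d\to\mathbb R$ be any $L$-Lipschitz function with $W(x)>W(0)$ for all large $\|x\|$.*

1. *There are $q\le2d$ points of differentiability whose gradients $\nu_1,\dots,\nu_q$ are nonzero and positively span $\mathbb R^d$. That is, every $f\ne0$ has $\nu_l^\top f>0$ for some $l$. In particular these gradients contain a basis.*
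2. *Let $\nu=\nabla W(x_0)\ne0$ and $\gamma,\bar r>0$. There are $s\in(0,1)$ and $\epsilon>0$ with the following property. If $\|r\|\le\bar r$, $|\nu^\top r|\ge\gamma$, and $x,y$ are within $\epsilon$ of $x_0$, then $p=r+y-x\ne0$ and the point*
$$
y'=y-s\operatorname{sgn}(\nu^\top r)\,p\tag{3}
$$
*satisfies $W(y')\le W(x_0)$. Moreover, $r+y'-x$ is a positive multiple of $p$.*

*Proof of Item 1.* By Rademacher's theorem, $W$ is differentiable almost everywhere. Suppose that $\nabla W^\top f\le0$ wherever the gradient exists, for some $f\ne0$. Then $W$ is nonincreasing along almost every line of direction $f$, and by continuity along every such line. This gives $W(\tau f)\le W(0)$ for all $\tau>0$, a contradiction. By compactness of the sphere, finitely many gradients positively span $\mathbb R^d$. A minimal positively spanning set has at most $2d$ elements (Davis 1954).

*Proof of Item 2.* Put $y_0=x_0-s\operatorname{sgn}(\nu^\top r)r$. By differentiability, we can fix $s$ so small that $W(y_0)\le W(x_0)-s\gamma/2$ for all admissible $r$. Since $\|y'-y_0\|\le3\epsilon$, it suffices to take $\epsilon\le s\gamma/(6L)$. Then $\|r\|\ge\gamma/L>2\epsilon$, so $p\ne0$. Finally, $r+y'-x=(1\pm s)p$. ∎

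**Proposition 2.** *For every continuous scalable protocol there are $q\le2d$ positively spanning vectors $\nu_l\neq0$ with the following property. For every $\gamma>0$ there is $\epsilon>0$ such that*
$$
\nu_l^\top F_k(t,g)\le0\quad\text{whenever}\quad|\nu_l^\top r_k(t)|\ge\gamma,\quad\|g-g_k^*(t)\|\le\epsilon.\tag{4}
$$
*In particular, $F_k(t,g)=0$ for such $g$ if $|\nu_l^\top r_k(t)|\ge\gamma$ for all $l$.*

*Proof.* Apply Lemma 3 to the function of Lemma 2. Let $\nu_l=\nabla W(x_0)$ and $K=\{W\le W(x_0)\}$. Take $x=x_0$ and $y=x_0+\|r_k(t)\|(g-g_k^*(t))$, for which the bearing is $g$. If $g$ is close enough to $g_k^*(t)$, then (3) gives $y'\in K$ with the same bearing. By Lemma 2, $F_k(t,g)\in\mathcal T_K(x_0)$. By differentiability, this cone lies in $\{f:\nu_l^\top f\le0\}$. ∎

So a continuous scalable protocol must ignore small bearing errors, except near at most $2d$ hyperplanes. We can now prove the main result.

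**Theorem 1.** *Consider a periodic formation of single integrators.*

1. *If it is swept, it admits a Lipschitz continuous, scalable, stabilizing protocol. This protocol is reciprocal when $\mathcal G$ is undirected. In every network built from the formation, it keeps the errors in any box of diameter less than $r_{\min}/2$ that contains them initially.*
2. *If $\mathcal G$ has a leader and some protocol is scalable and stabilizing, then the formation is swept.*
3. *If $\mathcal G$ is undirected and some continuous reciprocal protocol is scalable and stabilizing, then the formation is swept.*

*Proof of Item 1.* Use the basis of Definition 4. Define $F_k=\sum_\ell F_k^\ell b_\ell$ by
$$
F_k^\ell(t,g)=\operatorname{median}\Big\{0,\ \tfrac12\|r_k\|g^\ell-r_k^\ell,\ \tfrac32\|r_k\|g^\ell-r_k^\ell\Big\}.\tag{5}
$$
This rule is Lipschitz and changes sign with $(r_k,g)$.

On an edge $(i,j)$, let $e=\tilde p_j-\tilde p_i$ and drop the indices. If $\|e\|\le\|r\|/2$, then $\|p\|\in[\frac12\|r\|,\frac32\|r\|]$. So $e^\ell=\|p\|g^\ell-r^\ell$ lies between the last two entries of (5), and $F^\ell$ lies between $0$ and $e^\ell$.

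Thus condition (H1) of Lemma 5 in the Appendix holds in every coordinate while $\operatorname{diam}\tilde p\le r_{\min}/2$. During that time the errors stay in their initial box. If the diameter of the box is less than $r_{\min}/2$, the threshold is never reached. This proves invariance, and with it scalability and stability.

For convergence on $\mathcal G$, condition (H2) holds with $h=1/(2n)$ and $\alpha=1/2$. To check (H3), take an edge of $\mathcal G_{\nu_\ell}$ with $e^\ell\le-\epsilon$ throughout a period. Whenever $|r^\ell|\le\epsilon/6$, we have $p^\ell\le-5\epsilon/6$. The last two entries of (5) have the form $\varrho p^\ell-r^\ell$ with $\varrho\ge1/3$, so $F^\ell\le-\epsilon/9$ at those times. Since $r^\ell$ has a zero, those times have measure at least $\min\{T,\epsilon/(6\bar v)\}$ per period, where $\bar v>0$ bounds $|\dot r^\ell|$. At all other times $F^\ell\le0$. The opposite sign is symmetric, and Lemma 5 gives convergence.

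*Proof of Item 2.* Let $W$ be as in Lemma 2. By Lemma 3, it suffices to show that $\mathcal G_\nu$ is rooted for every nonzero gradient $\nu=\nabla W(x_0)$. Suppose it is not. Let $\mathcal A\ne\emptyset$ be the set of vertices from which the leader cannot be reached in $\mathcal G_\nu$.

No edge leaving $\mathcal A$ belongs to $\mathcal G_\nu$. By periodicity there is $\gamma>0$ with $|\nu^\top r_{ij}(t)|\ge\gamma$ on all these edges. Take $\epsilon<r_{\min}/2$ as in Item 2 of Lemma 3, and let $\mathcal U$ be the open ball of radius $\epsilon$ about $x_0$. Set
$$
K=\{W\le W(x_0)\},\qquad S=\{(t,\tilde p):\ \tilde p_i\in K\text{ for all }i\in\mathcal A\}.
$$

Consider a point of $S$ with $\tilde p\in\mathcal U^n$, and an edge $(i,j)$ with $i\in\mathcal A$. We claim that $F_{ij}(t,g_{ij})$ contains a vector of $\mathcal T_K(\tilde p_i)$. If $j\in\mathcal A$, this is Lemma 2 with $y=\tilde p_j$. If $j\notin\mathcal A$, then (3) replaces $\tilde p_j$ by a point of $K$ with the same bearing, and Lemma 2 applies again.

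Choose these vectors, and choose arbitrary values on the edges with $i\notin\mathcal A$. Together with $\dot t=1$, they define an admissible velocity for (1). It is a sum of vectors each of which changes only $t$ or only one $\tilde p_i$, and each of these lies in $\mathcal T_S$. The sum therefore lies in the convex hull of the cone $\mathcal T_S$.

For $\tilde p\notin\mathcal U^n$, replace the right-hand side of (1) by a closed ball centered at $0$ that contains all its values. The modified inclusion is regular, and it satisfies the hypothesis of the weak invariance theorem on all of $S$.

Start the agents of $\mathcal A$ with error $x_0$ and the others with error $y=x_0+\eta\nu$. For small $\eta>0$ we have $y\notin K$. The leader keeps the error $y$. Hence, for small $\eta$, every solution of (1) stays within $\epsilon/2$ of $x_0$ and all its errors tend to $y$.

On the other hand, some solution of the modified inclusion stays in $S$. It solves (1) until it leaves $\mathcal U^n$, so it never leaves $\mathcal U^n$. Along it, the errors of $\mathcal A$ remain in the closed set $K$ and tend to $y\notin K$. This is a contradiction.

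*Proof of Item 3.* Let $\nu$ be one of the vectors of Proposition 2, and suppose that $\mathcal G_\nu$ has a component $\mathcal A\ne\mathcal V$. When $\operatorname{diam}\tilde p$ is small, (4) applies to both directions of every edge between $\mathcal A$ and its complement. Reciprocity gives $\nu^\top F_{ij}=0$ on these edges, and the contributions of the other edges cancel in pairs. So the means of $\nu^\top\tilde p_i$ over $\mathcal A$ and over its complement are constant. If they differ initially, $\operatorname{diam}\tilde p$ cannot stay small and tend to zero. Hence every $\mathcal G_{\nu_l}$ is connected, and the $\nu_l$ contain a basis. ∎

Thus, if a formation with a leader is not swept, *every* stabilizing protocol turns arbitrarily small errors into arbitrarily large ones in suitable networks built from its edges.

**Remark 1.** The necessity proofs use scalability only for experiments, that is, for trees with one active edge at a time. If $\mathcal G$ is undirected, they remain valid when Definition 3 admits only undirected networks with symmetric weights. One activates both directions of an edge together. Agent $j$ then also moves in Lemma 2, which does not affect the argument. The activations may be arbitrarily short, so no dwell time is assumed.

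**Corollary 1.** *Consider a periodic formation.*

1. *If some desired bearing is not constant, the projection law (2) is not scalable for any $k_p>0$.*
2. *Suppose that a continuous scalable protocol satisfies $\|F_k(t,g)\|\le L\|g-g_k^*(t)\|$, and that each desired bearing spends zero time in each hyperplane. Then $\operatorname{diam}\tilde p$ does not decay exponentially along any solution on which it is initially positive.*
3. *Suppose that the formation is static, connected and generic, with $n>2d(d-1)+1$. Every continuous scalable protocol with $F_k(t,g_k^*)=0$ has equilibria with incorrect bearings arbitrarily close to the target, even if the target is bearing rigid.*

*Proof of Item 1.* Assume scalability, fix $k$ and $t$, and choose $l$ with $\nu_l^\top r_k(t)\ne0$. By (4), the function $g\mapsto-\nu_l^\top\pi_gr_k(t)$ has a local maximum at $g_k^*(t)$. Its derivative along $u\perp g_k^*(t)$ is $\|r_k(t)\|\nu_l^\top u$, so $g_k^*(t)$ is parallel to $\nu_l$. Thus $g_k^*$ takes finitely many values and, being continuous, is constant.

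*Proof of Item 2.* Let $D=\operatorname{diam}\tilde p$. Since $\|g_k-g_k^*\|\le2D/r_{\min}$, we have $|\dot D|\le L'D$ for a constant $L'$, so $D$ stays positive. Let $\zeta(\gamma)$ be the fraction of time at which $|\nu_l^\top r_k|<\gamma$ for some $k,l$. Then $\zeta(\gamma)\to0$ as $\gamma\to0$. If $D\to0$, Proposition 2 shows that eventually $\dot D=0$ at all other times. Hence $\liminf t^{-1}\ln D\ge-L'\zeta(\gamma)$ for every $\gamma>0$.

*Proof of Item 3.* Generically, any $d$ edges forming a forest have independent vectors. So the edges lying in the $q\le2d$ hyperplanes $\nu_l^\perp$ contain no forest with more than $2d(d-1)$ edges, and they do not connect the agents. Translate one of their components slightly, in a direction that changes the bearing of an edge joining it to the rest. By Proposition 2, all rules still vanish. ∎

### 3.3 Controllers with memory

Sweeping is also the exact condition on a fixed graph, with arbitrary memory, if no single edge may amplify errors. Let $\mathcal G$ be a *directed tree*: it is rooted at a leader, and each follower has one neighbor.

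A *controller* is any causal map from the bearing signal of a follower to its correction $v_i-v_i^*$. It is *tracking* if, whenever the neighbor has a constant error $y$, the error $\tilde p_i=y$ is locally asymptotically stable from time $0$, with solutions defined for all time.

The controllers are *strictly string stable* if there is a closed ball $K$ of some norm, common to all followers, with the following property. If $\tilde p_i(0)\in K$ and the error of the neighbor is any absolutely continuous signal in $K$, then every solution $\tilde p_i(t)$ stays in $K$.

**Theorem 2.** *A periodic formation of single integrators on a directed tree admits strictly string stable tracking controllers if and only if it is swept.*

*Proof.* If the formation is swept, every edge belongs to every $\mathcal G_{\nu_\ell}$. The rule (5) is then tracking, by Item 1 of Theorem 1 applied to one edge. Since $F^\ell$ lies between $0$ and $e^\ell$, it preserves a small box $K=\{y:\max_\ell|y^\ell|\le\delta\}$.

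Conversely, write $K=\{W\le1\}$ with $W$ a norm, and apply Lemma 3 to $W$. By homogeneity, each gradient $\nu$ is attained at a point $x_0$ with $W(x_0)=1$. Suppose that some edge has $\nu^\top r(t)\ne0$ for all $t$.

Start its follower with error $x_0$, and give the neighbor the constant error $y=x_0+\eta\nu\notin K$. For small $\eta>0$, the error $x(t)$ of the follower stays within $\epsilon$ of $x_0$ and tends to $y$. The sign of $\nu^\top r(t)$ is constant, so (3) defines an absolutely continuous signal $y'(t)\in K$ that yields the same bearing signal. Therefore $x(t)$ is also a solution when the neighbor has error $y'(t)$. This solution leaves $K$, a contradiction. Hence $\mathcal G_\nu=\mathcal G$ for a basis of vectors $\nu$. ∎

## 4 Sign-only formation control for single-integrator dynamics in $\mathbb R^d$

The rule (5) is local, and Corollary 1 shows that an exponential rate generally requires a non-Lipschitz rule. Both limitations disappear with a sign law, provided that the bearings cross the hyperplanes and do not merely touch them. From here on the formation need not be periodic.

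**Assumption 1.** Every agent has at most $\Delta$ neighbors in $\mathcal G$, and the weights $a_{ij}(t)\in[0,1]$ are measurable. There are a basis $\nu_1,\dots,\nu_d$ and constants $\bar v,T,\rho,\underline a>0$ such that $|\dot r_{ij}^\ell|\le\bar v$ and the following holds for every $\ell$ and $t\ge0$. Consider the edges for which $[t,t+T]$ contains an interval on which $a_{ij}\ge\underline a$ and $r_{ij}^\ell$ takes both values $\pm\rho$. These edges form a rooted graph.

The root may depend on $t$ and $\ell$, and no agent needs to know it. For unit weights, the assumption holds in Item 1 of Proposition 1 when $\Theta>\beta$, and in Item 2 whenever the formation is swept.

Consider the law
$$
v_i=v_i^*+\sum_{j\in\mathcal N_i}a_{ij}\sum_{\ell=1}^d w_{ij}^\ell\,\sigma_{ij}^\ell\,b_\ell,\qquad
\sigma_{ij}^\ell=\tfrac12\big(\operatorname{sgn}g_{ij}^\ell-\operatorname{sgn}g_{ij}^{*\ell}\big),\tag{6}
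$$
with one of the two gains
$$
w_{ij}^\ell=k_p|r_{ij}^\ell|,\qquad k_p>0,\tag{7}
$$
$$
w_{ij}^\ell=\kappa|\dot r_{ij}^\ell|,\qquad\kappa>0.\tag{8}
$$
An agent corrects coordinate $\ell$ only when it sees its neighbor on the wrong side of the hyperplane $\nu_\ell^\perp$. The sign of the error is then known, whatever the distance.

We read $\operatorname{sgn}g_{ij}^\ell$ as $\operatorname{sgn}p_{ij}^\ell$, with $\operatorname{sgn}0=[-1,1]$. Solutions then exist for all time from every initial condition, also through collisions (Filippov 1988). The statements below hold for all of them. Let $D^\ell=\max_i\tilde p_i^\ell-\min_i\tilde p_i^\ell$.

**Theorem 3.** *Consider single integrators under (6).*

1. *With either gain, for any graph and any weights, the errors remain in every box that contains them initially.*
2. *With (7) and Assumption 1, all errors converge to a common constant vector, from every initial condition. The convergence is uniform in the initial time and over bounded initial values of $\operatorname{diam}\tilde p$.*
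3. *With (8) and Assumption 1, suppose that $2\kappa\Delta<1$. Suppose also that, for some $h>0$, each $r_{ij}^\ell$ has at most two monotone pieces on every interval of length $h$. Then the conclusion of Item 2 holds, and*
$$
D^\ell(t+(n-1)T)\le D^\ell(t)-\chi^{\,n-1}\min\{D^\ell(t)/2,\rho\},\tag{9}
$$
*where $\chi\in(0,1)$ depends only on $\kappa,\Delta,\underline a$ and $T/h$. In particular, the convergence is uniformly exponential on bounded sets.*

*Proof.* Fix $\ell$, and write $x_i=\tilde p_i^\ell$, $r=r_{ij}^\ell$ and $w=w_{ij}^\ell$. The coordinates decouple:
$$
\dot x_i=\sum_jf_{ij},\qquad f_{ij}\in\tfrac12a_{ij}w\big(\operatorname{sgn}(r+x_j-x_i)-\operatorname{sgn}r\big).
$$
For both gains, $w=0$ almost everywhere on $\{r=0\}$. Hence, almost everywhere, $|f_{ij}|\le w$ and
$$
f_{ij}>0\ \Longrightarrow\ -(x_j-x_i)\le r<0,\tag{10}
$$
$$
0<r<x_i-x_j\ \Longrightarrow\ f_{ij}=-a_{ij}w.\tag{11}
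$$
The system and the assumptions are unchanged when $x$, $r$ and $f$ change sign. So it suffices to check the conditions of Lemma 5 for $x$.

*Proof of Item 1.* Condition (H1) follows from (10).

*Proof of Item 2.* If $x_j-x_i\le\epsilon$, then (10) gives $f_{ij}^+\le k_p\epsilon$. So (H2) holds with $h=1/(2k_p\Delta)$ and $\alpha=1/2$.

Let $J$ be an interval provided by Assumption 1 for the edge $(i,j)$. Since $r$ runs through $[-\rho,\rho]$ on $J$ and $|\dot r|\le\bar v$,
$$
\int_Ja_{ij}w\,\mathbf 1_{\{0<r<\epsilon\}}\,dt\ \ge\ \frac{\underline a k_p}{\bar v}\int_0^{\min\{\epsilon,\rho\}}u\,du\ =:m(\epsilon)>0.\tag{12}
$$
Together with (H1) and (11), this gives (H3). Lemma 5 applies.

*Proof of Item 3.* On a monotone piece of $r$ we have $\int|\dot r|\,\mathbf 1_{\{-\epsilon\le r<0\}}\,dt\le\epsilon$. By (10), condition (H2) holds with $\alpha=2\kappa\Delta$. The left side of (12) is now at least $\underline a\kappa\min\{\epsilon,\rho\}$, which we take as $m(\epsilon)$ in (H3).

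Since $\underline a\kappa<1$, the function $\psi$ of (17) satisfies $\psi(\eta)\ge\chi\min\{\eta,\rho\}$ with $\chi=\theta^2\underline a\kappa/(2q+2)$. Its $(n-1)$-fold iterate is therefore at least $\chi^{n-1}\min\{\eta,\rho\}$, and (16) gives (9). ∎

**Remark 2.** Let $Q$ be the smallest box containing the initial errors. Two agents, neighbors or not, never collide if $p_j^*(t)-p_i^*(t)\notin Q-Q$ for all $t$. This safe set does not shrink with $n$. Outside it, collisions are not excluded.

## 5 Sign-only formation control for double-integrator dynamics in $\mathbb R^d$

Now let $\dot p_i=v_i$ and $\dot v_i=u_i$, with $C^2$ desired trajectories and $u_i^*=\dot v_i^*$. As in Tang et al. (2022), each agent measures its own velocity. With $\tilde v_i=v_i-v_i^*$, consider
$$
u_i=u_i^*-k_d\tilde v_i+k_p\sum_{j\in\mathcal N_i}a_{ij}\sum_{\ell=1}^d|r_{ij}^\ell|\,\sigma_{ij}^\ell\,b_\ell.\tag{13}
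$$

**Theorem 4.** *Suppose that Assumption 1 holds and that the positive gains satisfy $k_d^2\ge8k_p\Delta$. Then every solution under (13), from every initial condition, has the following properties.*

1. *The $2n$ vectors $\tilde p_i$ and $\tilde p_i+2\tilde v_i/k_d$ remain in every box that contains them initially.*
2. *The errors $\tilde p_i$ converge to a common constant vector and $\tilde v_i\to0$, uniformly in the initial time and over bounded sets of initial errors.*

*Proof.* Fix $\ell$. Put $\lambda=k_d/2$, $x_i=\tilde p_i^\ell$ and $z_i=x_i+\dot x_i/\lambda$, so that $k_p\Delta\le\lambda^2/2$. With $f_{ij}$ as in the proof of Theorem 3 for the gain (7),
$$
\dot x_i=\lambda(z_i-x_i),\qquad\dot z_i=\lambda(x_i-z_i)+\frac1\lambda\sum_jf_{ij}.
$$

*Proof of Item 1.* By (10) and its mirror image, $f_{ij}=c_{ij}(t)(x_j-x_i)$ with $0\le c_{ij}\le k_p$. Therefore
$$
\dot z_i=\Big(\lambda-\frac1\lambda\sum_jc_{ij}\Big)(x_i-z_i)+\frac1\lambda\sum_jc_{ij}(x_j-z_i).
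$$
All coefficients are nonnegative, so the $2n$ variables satisfy (H1).

*Proof of Item 2.* We apply Lemma 4 to these $2n$ variables. Let $X_i,Z_i\ge0$ be the upper gaps of $x_i,z_i$; the lower gaps are treated symmetrically. Every $f_{il}$ is at most $k_pX_i$. So, for any neighbor $j$,
$$
\dot X_i=\lambda(Z_i-X_i),\qquad\dot Z_i\ge-\lambda Z_i+\frac\lambda2X_i+\frac1\lambda f_{ij}^-,\tag{14}
$$
where the last term is omitted if $i$ has no neighbor. With $\theta=e^{-\lambda T}$, each gap therefore stays at least $\theta$ times its value at $t$ throughout $[t,t+T]$. Integrating (14) also gives
$$
X_i(t+T)\ge\lambda T\theta Z_i(t),\qquad Z_i(t+T)\ge\tfrac12\lambda T\theta X_i(t).\tag{15}
$$

Let $(i,j)$ be an edge of the rooted graph in Assumption 1, with $X_j(t)\ge\eta$, and put $\epsilon=\theta\eta/2$. Consider a time in $[t,t+T]$ at which $0<r<\epsilon$. If $X_i\ge\epsilon$, then $\lambda X_i/2\ge k_pr/\lambda$. Otherwise $x_i-x_j=X_j-X_i>\epsilon$, and (11) gives $f_{ij}^-=a_{ij}k_pr$. In both cases
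$$
\dot Z_i\ge-\lambda Z_i+a_{ij}k_pr/\lambda.
$$
By (12), it follows that $Z_i(t+T)\ge\theta\,m(\theta\eta/2)/\lambda$.

The graph with edges $(x_i,z_i)$, $(z_i,x_i)$ and these edges $(z_i,x_j)$ is rooted. By (15) and the last estimate, Lemma 4 applies with
$$
\psi(\eta)=\theta\min\{\eta,\ \lambda T\eta/2,\ m(\theta\eta/2)/\lambda\}.
$$
Hence all $x_i$ and $z_i$ have a common limit, and $\dot x_i=\lambda(z_i-x_i)\to0$. ∎

## 6 Example

The projection law was proposed for undirected and acyclic graphs. The following example shows that it can be unstable on a fixed directed graph on which (6) converges globally.

Place $n$ agents, with $n$ divisible by $4$, at the vertices of a planar polygon whose consecutive sides are perpendicular. Let the polygon rotate at constant speed $\omega>0$, and let agent $i$ sense only agent $i+1$ modulo $n$. Every bearing is persistently exciting, and Assumption 1 holds in any basis. By Theorem 3, the law (6) with gain (8) and $\kappa<1/2$ converges globally for every $n$, exponentially on bounded sets.

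Under (2), the closed loop is autonomous in the rotating frame. Its linearization is
$$
\dot x_i=-\omega Jx_i+k_pn_in_i^\top(x_{i+1}-x_i),
$$
where $J$ is the rotation by $\pi/2$ and the unit normals of the sides are chosen so that $n_i=Jn_{i+1}$. The variables $\xi_i=(Jn_i)^\top x_i$ satisfy $\dot\xi_i=-\omega n_i^\top x_i$, and hence
$$
\ddot\xi_i+k_p\dot\xi_i+\omega^2\xi_i+k_p\omega\,\xi_{i+1}=0.
$$
The eigenvalues are the roots of $P(s)+k_p\omega z=0$ with $z^n=1$, where $P(s)=s^2+k_ps+\omega^2$.

If $0<\omega^2-\varpi^2<k_p^2$, then $|P(\mathrm i\varpi)|<k_p\omega$. Moving to the right from $\mathrm i\varpi$, we find $s$ with $\operatorname{Re}s>0$ and $|P(s)|=k_p\omega$. By continuity of the roots, an open arc of unit numbers $z$ gives an unstable root. For large $n$ this arc contains an $n$th root of unity. Translations account only for the eigenvalues $\pm\mathrm i\omega$. So for every $k_p,\omega>0$, the formation is unstable under (2) once $n$ is large enough.

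## 7 Conclusion

Persistence of excitation makes a moving formation observable from its bearings. Controlling it with a network-independent error bound requires more. In the settings of Theorems 1 and 2, the exact requirement is that the desired bearings reach $d$ common hyperplanes along spanning trees. When they cross those hyperplanes persistently, one bit per hyperplane gives global convergence on switching directed graphs.

The necessity results assume periodic motion. Theorem 1 uses arbitrary switching, and Theorem 2 uses strict non-amplification on each edge. Scalability under a dwell time, necessity on leaderless directed graphs, and the effect of noise remain open here.

## Appendix: Technical lemmas

These lemmas adapt the usual contraction argument for consensus (Moreau 2004, Lin et al. 2007) to couplings that are bounded only in an integral sense. The count of $N-1$ windows follows Charron-Bost et al. (2015).

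For real functions $x_1,\dots,x_N$, let $D=\max_ix_i-\min_ix_i$. Relative to a time $t_0$, the *upper gap* of $x_i$ is $\max_lx_l(t_0)-x_i(t)$, and its *lower gap* is $x_i(t)-\min_lx_l(t_0)$.

**Lemma 4.** *Suppose that $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing. Let $T>0$, and let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing. Suppose that for all $t\ge t_0$ there is a rooted graph with the following property, both when $y$ denotes the upper gaps and when it denotes the lower gaps:*
$$
y_j(t)\ge\eta\ \Longrightarrow\ y_i(t+T)\ge\psi(\eta),\quad\text{if }j=i\text{ or }(i,j)\text{ is an edge}.
$$
*If $D(t_0)>0$, then*
$$
D(t_0+(N-1)T)\le D(t_0)-\psi^{\circ(N-1)}\big(D(t_0)/2\big).\tag{16}
$$
*If the hypothesis holds for every $t_0$, the $x_i$ converge to a common limit, uniformly in the initial time and over bounded initial values of $D$.*

*Proof.* Let $\eta_q=\psi^{\circ q}(D(t_0)/2)$. Let $A_q$ and $B_q$ be the sets of indices whose upper gap, respectively lower gap, is at least $\eta_q$ at time $t_0+qT$. Both sequences of sets are nondecreasing, and $A_0\cup B_0$ contains all indices.

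Suppose that neither $A_q$ nor $B_q$ contains all indices. The root of the current graph lies in one of them. Some edge enters that set from outside, so the set grows at the next step. Since $|A_0|+|B_0|\ge N$, one of $A_{N-1}$ and $B_{N-1}$ contains all indices, which proves (16).

As long as $D\ge\epsilon$, inequality (16) reduces $D$ by a fixed amount in every $N-1$ windows. The intervals $[\min_ix_i,\max_ix_i]$ are nested, so they shrink to a point. ∎

**Lemma 5.** *Let $x_1,\dots,x_N$ be absolutely continuous, with $\dot x_i=\sum_jf_{ij}$ and $f_{ij}$ locally integrable. Consider the following conditions, required of both $(x,f)$ and $(-x,-f)$, with the same constants and graphs, for all $\epsilon>0$.*

- **(H1)** *Almost everywhere, $x_j\le x_i$ implies $f_{ij}\le0$.*
- **(H2)** *There are $h>0$ and $\alpha\in(0,1)$ such that, if $x_j-x_i\le\epsilon$ for all $j$ throughout an interval $I$ of length at most $h$, then $\int_I\sum_jf_{ij}^+\le\alpha\epsilon$.*
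- **(H3)** *There are $T>0$, a nondecreasing function $m>0$ and, for each $t$, a rooted graph whose edges have this property: if $x_j-x_i\le-\epsilon$ throughout $[t,t+T]$, then $\int_t^{t+T}f_{ij}\le-m(\epsilon)$.*

*Under (H1), $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing. Under (H1)–(H3), Lemma 4 applies for every $t_0$, with*
$$
\psi(\eta)=\theta\min\Big\{\frac{\theta\eta}2,\ \frac{m(\theta\eta/2)}{q+1}\Big\},\qquad q=\lceil T/h\rceil,\quad\theta=(1-\alpha)^q.\tag{17}
$$

*Proof.* The maximum is absolutely continuous. Almost everywhere, its derivative equals $\dot x_i$ for an index $i$ that attains it, and this is nonpositive by (H1). The minimum is symmetric. For the rest, it suffices to treat the upper gaps $y_i\ge0$. Note that $x_l-x_i\le y_i$ for all $l$.

First, a gap cannot close quickly. Suppose that $y_i(s)\ge\epsilon$ and $y_i(s')<\epsilon$, with $s<s'\le s+h$. Apply (H2) from the last time before $s'$ at which $y_i=\epsilon$. This gives $y_i(s')\ge(1-\alpha)\epsilon$. By iteration,
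$$
y_i(s)\ge\epsilon\ \Longrightarrow\ y_i\ge\theta\epsilon\ \text{ on }[s,s+T].\tag{18}
$$
This settles the case $j=i$ in Lemma 4.

Next, let $(i,j)$ be an edge from (H3) with $y_j(t)\ge\eta$, and put $\epsilon=\psi(\eta)/\theta$. Suppose that $y_i\le\epsilon$ throughout $[t,t+T]$. By (18), $x_j-x_i\le-\theta\eta/2$ on this interval. Conditions (H2) and (H3) then give
$$
y_i(t+T)-y_i(t)\ge m(\theta\eta/2)-q\alpha\epsilon\ge(q+1-q\alpha)\epsilon>\epsilon,
$$
a contradiction. So $y_i>\epsilon$ at some time in $[t,t+T]$, and (18) gives $y_i(t+T)\ge\theta\epsilon=\psi(\eta)$. ∎
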